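# Performance of the Gittins Policy in Generalized Jackson Networks, With Any Number of Bottlenecks

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a network of queues be scheduled well one station at a time? The Gittins policy minimizes mean queue length in the M/G/1, and Hong and Scully showed that it is nearly optimal at an isolated station with renewal arrivals. Inside a network, however, a station's arrivals depend on scheduling decisions everywhere, including its own.

We analyze open generalized Jackson networks, which have Markovian routing and an independent job size at each visit. Every station runs Gittins using only local information, and stations may have multiple servers and setup times. We assume finite-variance job sizes, light-tailed setup times, and an exponential moment bound on external arrivals that finite-variance renewal streams satisfy.

We prove that queue lengths have bounded moments whenever the largest station load $\rho$ is below 1. If no station has deterministic job sizes, the mean number of jobs is at most
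$$\mathrm{OPT}+O\Big(\sqrt{1+\mathrm{OPT}}\,\log\frac{e}{1-\rho}\Big),$$
where OPT is the optimum over centralized policies, and its ratio to OPT tends to 1 as $\rho\to1$. This holds for every fixed topology and any number of bottlenecks. A two-station example with one periodic arrival stream shows that the gap can be of order $\sqrt{\mathrm{OPT}}$.

## 1 Introduction

We study preemptive scheduling to minimize the mean number of jobs, when job sizes may be known, unknown, or partly known. In the M/G/1, the *Gittins* policy solves this problem [7, 18]. It gives each job a rank based on what is known about that job, and it serves low ranks first.

Hong and Scully [10], building on Scully, Grosof, and Harchol-Balter [17], showed that Gittins stays close to optimal in a queue with any mix of

- (a) multiple servers,
- (b) renewal arrivals, and
- (c) setup times.

Their bound on the suboptimality gap is $O(1)$ for one server and $O(\log\frac1{1-\rho})$ for several. They close by asking whether Gittins should be used beyond their model.

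A common reason for arrivals to be non-Poisson is that they come out of another queue. This suggests a fourth feature:

- (d) *routing*, where jobs move among several stations, possibly with feedback.

With routing, a station's policy shapes the traffic that other stations receive, so local optimality need not give global optimality. For example, when sizes have increasing hazard rate, First-Come First-Served (FCFS) is a Gittins policy and stochastically maximizes departures from an isolated queue. Righter and Shanthikumar [15] showed that this property fails in networks. This leads to our question:

> If every station runs Gittins on its own jobs, how far is the network from the best centralized policy?

### 1.1 Results: Stability, Performance Bounds, and Heavy-Traffic Optimality

We answer this question for generalized Jackson networks with all of (a)–(d). Sizes have finite variance, setups are light-tailed, and external arrivals satisfy Assumption 3.2. Let $\rho$ be the largest station load.

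- Gittins is stable whenever $\rho<1$, in the sense that all moments of the number of jobs are bounded uniformly in time (Theorem 4.1).
- Its suboptimality gap is $O(\sqrt\Psi\log\frac e{1-\rho})$, where $\Psi$ is an explicit measure of congestion (Theorem 4.2).
- If no station has deterministic sizes, then $\Psi=O(1+\mathrm{OPT})$ and Gittins is heavy-traffic optimal (Theorem 4.3). Any set of stations may approach full load, at any relative speeds.
- The gap can be $\Omega(\sqrt\Psi)$, even with two single-server stations (Theorem 4.4). So Theorem 4.2 is tight up to its logarithmic factor.

Under these assumptions, then, coordination between stations has no first-order value in heavy traffic. A station needs no knowledge of the routing matrix, the arrival rates, or the other queues.

### 1.2 Main Obstacles and Key Ideas

The analysis in [10] combines a work decomposition law with WINE, an identity that converts mean work into mean number of jobs. We also use WINE, but three obstacles call for a different argument around it.

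**Policy-dependent arrivals.** Work decomposition compares systems that have the same renewal input. In a network, two policies produce different inputs, and these are generally not renewal. We instead compare both policies on one sample path, measuring how far each lags behind a network with no delays.

**Means are not enough.** A downstream queue responds to the whole path of upstream departures, whereas WINE describes an expectation. We show that WINE also holds with high probability, up to a square-root error, with concentration constants that are the same for every job model.

**Feedback.** An error at one station can return to that station, and we must show that it does not grow each time. We prove that if Gittins trails another policy by $\Delta$ arrivals at a station, then it trails by little more than $\Delta$ departures. The coefficient of $\Delta$ is essentially 1 because the single-job WINE integral equals 1. Jobs eventually leave the network, so errors contract.

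### 1.3 Outline

Sections 2–4 give related work, the model, and the main results. Section 5 outlines the proofs. Sections 6 and 7 develop the tools. Section 8 proves stability and the gap bound, Section 9 proves heavy-traffic optimality, and Section 10 gives the lower bound on the gap.

## 2 Related Work

### 2.1 Gittins at a Single Station

Index policies are exactly optimal at one server with Poisson arrivals, even with feedback [7, 12, 18]. Near-optimality is known for the M/G/k [16, 17] and the G/G/k with setup times [10]. Xie et al. [20] give a different size-based policy that is heavy-traffic optimal in the generalized switch. Their model has no routing, and their assumptions include known bounded sizes and complete resource pooling.

### 2.2 Scheduling in Networks

The heavy-traffic behavior of generalized Jackson networks under FCFS is classical [6, 14]. Optimal control of general multiclass networks is computationally hard [13]. General asymptotic optimality results such as [1] assume complete resource pooling, meaning one effective bottleneck. In multiclass networks, Shortest Remaining Processing Time (SRPT) can even be unstable below capacity [4].

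The closest network result is that of Righter and Shanthikumar [15]. They show that FCFS gives stochastically earlier departures throughout a network of monotone queues when sizes have increasing likelihood ratio. Foss and Chernova [5] study the optimality of FCFS among nonpreemptive disciplines in multiserver networks. We know of no earlier near-optimality result for Gittins in networks with general size distributions and size information.

### 2.3 Techniques We Build On

WINE is from [17] and was named in [16]. A related formula for SRPT appears in [3]. The job "mass" in Section 6 is Weber's prevailing charge [19], and we bound its moments with Khas'minskii's argument [11].

Attaching sizes and routing decisions to stations is standard for Jackson-type networks [2]. Our weighted-norm contraction follows Harrison and Reiman [9]. Bounding work by looking back to the last time few relevant jobs were present follows the analysis of multiserver SRPT [8].

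## 3 Model

### 3.1 The Network

There are $d$ stations. Station $i$ has $k_i$ servers, each of speed $1/k_i$. A job that finishes at $i$ moves to $j$ with probability $P_{ij}$ and otherwise leaves. The matrix $P$ has spectral radius below 1. Each visit to $i$ has an independent size distributed as $S_i>0$. Preemption is free, and the network is empty at all times $t\le0$.

Setups follow the rules of [10]. A busy server goes idle when its station has fewer jobs than busy servers. An idle server starts a setup when jobs outnumber the servers that are busy or setting up. Setup times at a station are i.i.d., possibly zero, and are never canceled. Servers react after all simultaneous job movements have been processed.

**Assumption 3.1.** Every $S_i$ has finite variance, and every setup time has a finite exponential moment.

For any function $f$, write $f(s,t]=f(t)-f(s)$, even when $s>t$. Let $A_i^{\rm ext}(t)$ count external arrivals to $i$ by time $t$. External arrivals, job sizes and states, routing, and setup times are mutually independent.

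**Assumption 3.2.** There are rates $\alpha_i\ge0$ and a constant $b\ge1$ such that $\mathbf E[A_i^{\rm ext}(t)]/t\to\alpha_i$ and, for all $s\le t$ and $\theta\in[0,1/b]^d$,
$$\mathbf E\exp\Big(\sum_i\theta_iA_i^{\rm ext}(s,t]\Big)\le b\exp\Big((t-s)\sum_i(\alpha_i\theta_i+b\theta_i^2)\Big).$$

Independent renewal streams with finite-variance interarrival times satisfy this assumption (Appendix A). It does not require stationarity or independence between streams.

Let $\lambda=\alpha+P^\top\lambda$ be the total arrival rates and let $\rho_i=\lambda_i\mathbf E[S_i]$. We assume $\rho=\max_i\rho_i<1$.

### 3.2 Job States and Scheduling Policies

We use the Markov-process job model of [10, 17]. During a visit, a job has an observable state $X(a)$, where its *age* $a$ is the service it has received on that visit. The state follows a station-specific strong Markov process, independently for each visit, and is absorbed when $a$ reaches the job's size. Taking the state to be the remaining size models known sizes. Taking it to be the age models unknown sizes.

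A policy is *admissible* if it serves each station at total rate at most 1 and is nonanticipating. Nonanticipating means that the following holds at any stopping time, given the history. The remaining trajectories of the jobs present, the trajectories of future jobs, and future routing decisions are all independent, with the laws specified above.

An admissible policy may see the whole network, idle, randomize, and know all future external arrival times. It may also pool a station's servers and skip setups. Let $N_i^\pi(t)$ be the number of jobs at $i$ under $\pi$, and let $N^\pi=\sum_iN_i^\pi$. Define
$$\mathbf E[N]^\pi=\limsup_{t\to\infty}\frac1t\int_0^t\mathbf E[N^\pi(s)]\,ds,\qquad \mathrm{OPT}=\inf_{\pi\text{ admissible}}\mathbf E[N]^\pi .$$
Thus OPT is a lower bound for every policy in the actual network.

### 3.3 The Gittins Policy

The *rank* of a state $x$ is the infimum, over rules for when to stop serving a job started at $x$, of the expected service divided by the probability of completing the visit. We adopt the technical conventions of [10, 17] under which Gittins and WINE are well defined. We also assume that a job's rank is a right-continuous function of its age.

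A job is *$r$-fresh* if its rank has been below $r$ throughout its current visit. It is *$r$-recycled* if its rank is below $r$ but it is not $r$-fresh.

Under the Gittins policy, written Gtn, each station serves its jobs of least rank. We take the following properties of a $k$-server station as the definition. A job is *in service* at $t$ if its age increases immediately after $t$.

- **(G1)** A job is in service only if fewer than $k$ jobs at its station have strictly smaller rank, and each of those has a server to itself.
- **(G2)** For each $r$, at most $k$ jobs at the station are $r$-recycled at once.
- **(G3)** While at least $k$ jobs are present, every server is working or setting up, and none goes idle.

Property (G2) is the fact behind the recycling bounds in [10, 17]: a job's rank can drop below $r$ only while it is served. It rules out tie-breaking that takes more than $k$ jobs across a rank together. Our results hold for every admissible policy with these properties.

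## 4 Main Results

All results use Assumptions 3.1 and 3.2. Constants $c,C>0$ may change from line to line. They depend only on $P$, the $k_i$, the job processes, the setup distributions, and $b$. In particular, they do not depend on the arrival rates. The limit $\rho\to1$ refers to any sequence of external arrival processes with a common $b$.

Let $m_{i,r}$ be the mean service that a new job at $i$ receives before it completes or reaches rank at least $r$. Define
$$\rho_i(r)=\lambda_im_{i,r},\qquad \Psi_i=\int_1^\infty\frac{dr}{r^2(1-\rho_i(r))},\qquad \Psi=\sum_i\Psi_i,\qquad \ell=\log\frac e{1-\rho}.$$
Note that $1\le\Psi\le d/(1-\rho)$.

**Theorem 4.1 (Stability).** For all $t\ge0$ and $x\ge\ell$,
$$\mathbf P\big[N^{\rm Gtn}(t)>Cx(x+\Psi)\big]\le e^{-x}.$$

**Theorem 4.2 (Suboptimality gap).** There is a deterministic $u\le C\ell^2$ such that for every admissible $\pi$ and every $t\ge0$,
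$$\mathbf E[N^{\rm Gtn}(t+u)]\le\mathbf E[N^\pi(t)]+C\ell\sqrt\Psi .$$
Consequently, $\mathbf E[N]^{\rm Gtn}-\mathrm{OPT}\le C\ell\sqrt\Psi$.

**Theorem 4.3 (Heavy-traffic optimality).** If no $S_i$ is deterministic, then
$$\mathbf E[N]^{\rm Gtn}-\mathrm{OPT}\le C\ell\sqrt{1+\mathrm{OPT}}\qquad\text{and}\qquad\lim_{\rho\to1}\frac{\mathbf E[N]^{\rm Gtn}}{\mathrm{OPT}}=1 .$$

**Theorem 4.4 (The square root is necessary).** There are two single-server stations in series, without setups, and a sequence of external arrival processes with $\rho\to1$, such that $\mathrm{OPT}=\Theta(\Psi)=\Theta(\frac1{1-\rho})$ and Gittins with FCFS tie-breaking has gap $\Omega(\sqrt\Psi)$. One external stream is Poisson and the other is periodic. The second station has deterministic sizes.

### 4.1 Remarks on Main Results

**One station.** For an isolated station, the gap bound in [10] is smaller than ours and has explicit constants. It also allows heavier-tailed setups. On the other hand, our results need neither the stability assumption of [10] nor its bound on mean residual interarrival times. For multiple servers, we also relax its condition $\mathbf E[S^2(\log S)^+]<\infty$ to finite variance.

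**Scope.** Routing must be independent of job states, and sizes must be independent across visits. Our stability result bounds moments from an empty start. We do not claim Harris recurrence, as our arrival processes need not be Markov.

## 5 Proof Overview

This section is heuristic. Imagine a network with the same arrivals and routing in which service takes no time. Let the *lag* $Z_i(t)$ be the number of departures from $i$ by which the real network trails it. About $(P^\top Z)_i$ of these missing jobs have not yet reached $i$.

Let $\xi_{i,r}(s,t)$ be the work below rank $r$ that the zero-delay network brings to $i$ during $(s,t]$, minus $t-s$. Applying the usual workload formula at each rank and then WINE suggests
$$Z_i(t)\approx\int_0^\infty\sup_{s\le t}\Big[\xi_{i,r}(s,t)+m_{i,r}\,(P^\top Z(s))_i\Big]\frac{dr}{r^2}.$$
Every policy satisfies "$\gtrsim$", and Gittins also satisfies "$\lesssim$". The right side is increasing in $Z$. It is also a contraction, because $\int m_{i,r}\,r^{-2}\,dr=1$ and $P$ has spectral radius below 1. So Gittins has nearly the least possible lag at all stations at once.

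To make this rigorous, we work in a window of length $T$ that ends at the time of interest. We show that a crude bound on the lag over the window implies a sharp bound over its second half. Repeatedly halving $T$ gives stability. We then compare Gittins with another policy in a window of length polynomial in $1/(1-\rho)$. Giving Gittins a short head start absorbs the setup times.

## 6 WINE and Its Concentration

When discussing one station, we drop its index from all symbols except $N_i$, $\rho_i$, and $\Psi_i$.

The *$r$-work* $S_r(x)$ of a job in state $x$ is the service it needs to complete or reach rank at least $r$. We write $S_r$ for a new job's $r$-work, so $m_r=\mathbf E[S_r]$.

**Lemma 6.1 (Single-job WINE [17, Lemma 6.2]).** For every state $x$, $\int_0^\infty\mathbf E[S_r(x)]\,r^{-2}\,dr=1$.

Define a job's *mass* to be
$$Y(x)=\int_0^\infty S_r(x)\,r^{-2}\,dr,$$
with every $S_r(x)$ computed from the same future trajectory. WINE says that mass has mean 1.

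Let $Q_r(x)\ge S_r(x)$ be the total service the job receives at ranks below $r$ during the rest of its visit.

**Lemma 6.2.** For all states $x$, all $r>0$, and all integers $p\ge1$,
$$\mathbf E[Y(x)^p]\le p!,\qquad \mathbf E[Q_r(x)^p]\le p!\,r^p .$$
In particular, $m_r\le r$. Moreover, for $0\le\theta\le1/(2r)$,
$$\log\mathbf E[e^{\theta S_r}]\le\theta m_r+\theta^2\min\{2rm_r,\mathbf E[S^2]\}.\tag{1}$$

*Proof.* Let $g(a)$ be the reciprocal of the supremum of the job's rank during its next $a$ units of service. Set $g(a)=0$ once the job completes. By Tonelli's theorem, $Y(x)=\int_0^\infty g(a)\,da$, so
$$Y(x)^p=p\int_0^\infty g(a)\Big(\int_a^\infty g\Big)^{p-1}da .$$
Restarting the supremum at $a$ can only increase $g$. Hence $\int_a^\infty g$ is at most the job's mass after $a$ units of service. The Markov property and Lemma 6.1 give $\mathbf E[Y(x)^p]\le p\sup_y\mathbf E[Y(y)^{p-1}]$, which proves the first bound.

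The same argument, with $g$ the indicator that the rank is below $r$, proves the second bound once we know that $\mathbf E[Q_r(x)]\le r$.

To see this, let $x'$ be the state reached after $S_r(x)$ service. For $v\ge r$ we have $S_v(x)=S_r(x)+S_v(x')$. If the job has not completed, then $S_v(x')=0$ for $v\le r$, so $\int_r^\infty\mathbf E[S_v(x')]v^{-2}dv=1$. Integrating over $v\ge r$ and applying Lemma 6.1 to $x$ gives
$$\mathbf E[S_r(x)]\le r\,\mathbf P[\text{the job completes before reaching rank at least }r].\tag{2}$$

Fix $\eta>0$. Start a *run* at the first multiple of $\eta$ at which the rank is below $r$. End it when the job completes or reaches rank at least $r$, and repeat. At most one run ends in completion, so by (2) the runs have expected total length at most $r$. By right-continuity, the ages with rank below $r$ form a countable union of intervals. Each interior point lies in a run for all small $\eta$. Fatou's lemma now gives $\mathbf E[Q_r(x)]\le r$.

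Finally, for $p\ge2$ write $S_r^p=p(p-1)\int_0^{S_r}a(S_r-a)^{p-2}da$. The Markov property gives $\mathbf E[S_r^p]\le\frac12p!\,r^{p-2}\mathbf E[S_r^2]$. Similarly, $\mathbf E[S_r^2]\le2rm_r$. Summing the exponential series proves (1). ∎

**Lemma 6.3.** Let $R^*$ be the supremum of a new job's rank during its visit. Then $\mathbf E[(R^*)^2]\le4\mathbf E[S^2]$, and $\int_0^\infty(\mathbf E[S]-m_r)\,dr<\infty$.

*Proof.* A job of rank at least $r$ has mean remaining size at least $r$. Therefore
$$r\,\mathbf P[R^*>r]\le\mathbf E[S-S_r]\le\mathbf E[S\,\mathbf 1(R^*\ge r)].$$
Integrating over $r\le n$ gives $\mathbf E[(R^*\wedge n)^2]\le2\mathbf E[S(R^*\wedge n)]$, and Cauchy–Schwarz proves the first claim. The integral in the second claim is at most $\mathbf E[SR^*]<\infty$. ∎

## 7 Coupling Policies Across the Network

### 7.1 The Zero-Delay Network

Give each station an i.i.d. sequence of job trajectories and an i.i.d. sequence of routing decisions. Under every policy, the $n$th arrival at the station uses the $n$th trajectory, and we call $n$ that job's *index*. The $n$th departure uses the $n$th routing decision.

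Let $\Phi_{ji}(n)$ count how many of the first $n$ decisions at $j$ point to $i$. Arrival counts $A^\pi$ and departure counts $D^\pi$ satisfy
$$A_i^\pi(t)=A_i^{\rm ext}(t)+\sum_j\Phi_{ji}(D_j^\pi(t)).\tag{3}$$

In the *zero-delay network*, each external arrival instantly follows unused routing decisions until it leaves. Its arrival and departure counts coincide. We call them $\bar A(t)$, and they also satisfy (3). The *lag* of $\pi$ is $Z^\pi=\bar A-D^\pi$.

**Lemma 7.1.** Every admissible $\pi$ satisfies $A^\pi(t)\le\bar A(t)$ and $\mathbf E[Z_i^\pi(t)]\le C\,\mathbf E[N^\pi(t)]$. Also, for $s\le t$ and $0\le\theta\le c$,
$$\mathbf E\big[e^{\theta\bar A_i(s,t]}\big]\le b\,e^{(\lambda_i\theta+C\theta^2)(t-s)}.\tag{4}$$

*Proof.* Let $x$ be any nonnegative integer solution of $x_i=A_i^{\rm ext}(t)+\sum_j\Phi_{ji}(x_j)$. Go through the job movements up to time $t$ in order. If arrival counts are at most $x$ before a movement, then departure counts are at most $x$ after it, and by (3) so are arrival counts. Thus $A^\pi(t)\le x$, and likewise $\bar A(t)\le x$. Taking $x=\bar A(t)$ proves the first claim.

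Next, stop $\pi$ at time $t$ and route all remaining jobs until they leave. The final counts form such a solution $x$. Each job makes at most $C$ further visits in expectation, which proves the second claim.

For (4), condition on the external arrivals. The routes in the zero-delay network are then independent Markov chain paths. A path starting at $j$ visits $i$ a number of times with a geometric tail and some mean $\gamma_{ji}$, where $\sum_j\alpha_j\gamma_{ji}=\lambda_i$. Its log moment generating function is at most $\gamma_{ji}\theta+C\theta^2$. Now apply Assumption 3.2. ∎

At one station, let $S_{r,n}$ be the initial $r$-work of job $n$, and let $\Sigma_r(n)=S_{r,1}+\dots+S_{r,n}$. Let $W_r^\pi(t)$ be the total $r$-work of the jobs present, so that their total mass is $\int_0^\infty W_r^\pi(t)\,r^{-2}dr$. After $a$ units of service, job $n$ has $r$-work at least $S_{r,n}-a$. Hence for $s\le t$,
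$$W_r^\pi(t)\ge\Sigma_r(A^\pi(s),A^\pi(t)]-(t-s).\tag{5}$$

### 7.2 Windows and the Good Event

Fix a time $t_0$ and an admissible policy $\pi$. From now on, symbols without a policy superscript refer to Gittins.

Let $w=(I-P^\top)^{-1}\mathbf 1\ge\mathbf 1$. Then $P^\top w=w-\mathbf 1\le\vartheta w$ for some $\vartheta\in(0,1)$. Fix $\epsilon\in(0,1)$ such that $\beta=(1+\epsilon)^3\vartheta<1$, and write $\|x\|=\max_ix_i^+/w_i$.

Let $T_0$ be the least power of two above $C_0(1-\rho)^{-20}$, where the constant $C_0$ is chosen last and is sufficiently large. For a power of two $T\ge T_0$, set
$$I_T=[t_0-T,t_0],\qquad L=\log T .$$
We will often use the fact that $1/(1-\rho)\le T^{0.05}$.

**A grid of ranks.** Let $r_0=T^{-2}$. Let $\mathcal R$ consist of the ranks $r_0(1+1/T)^j$, $j\ge0$, up to the first one that is at least $T^{0.6}$. Call this last rank $R$. Let $\mu$ be the measure on $\mathcal R$ obtained from $r^{-2}dr$ on $[r_0,\infty)$ by rounding $r$ down to $\mathcal R$. For nondecreasing $f\ge0$,
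$$\int f\,d\mu\le\int_{r_0}^\infty\frac{f(r\wedge R)}{r^2}\,dr\le\Big(1+\frac1T\Big)\int f\,d\mu.\tag{6}$$
Thus $\int r\,d\mu\le CL$, and by Lemma 6.1, $\kappa=\int m_r\,d\mu\le1$.

**Recent jobs.** Let $K$ be a large integer constant. An index at a station is *$T$-recent* if it lies in $(\bar A(t_0)-8KT,\bar A(t_0)]$.

**Check times.** For each integer $j\in I_T$, take the first time at or after $j$ when fewer than $k$ jobs at the station are $r_0$-fresh. If this time is in $I_T$, call it a *check time*.

**Lemma 7.2.** There are a deterministic $h\in[1,CL]$ and an event $\mathcal G_T$ of probability at least $1-CT^{-0.2}$ on which the following hold at every station, for all $r\in\mathcal R$ and all $s\le t$ in $I_T$.

- **(E1)** $\bar A(s,t]\le K(t-s+L)$.
- **(E2)** $\Sigma_r(\bar A(s),\bar A(t)]\le\frac{1+\rho}2(t-s)+CL\big(r+\frac1{1-\rho_i(r)}\big)$.
- **(E3)** Every block $(a,a+n]$ of $T$-recent indices satisfies
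$$\Sigma_r(a,a+n]\le(1+\epsilon)m_rn+CrL,\qquad\Big|\int\Sigma_r(a,a+n]\,d\mu-\kappa n\Big|\le C(\sqrt{nL}+L).$$
- **(E4)** Among the first $4KT$ routing decisions at $j$ not used by Gittins by time $t_0-T$, any $n$ consecutive ones include at most $(1+\epsilon)P_{ji}n+CL$ that point to $i$.
- **(E5)** Every $T$-recent job has rank below $R$ throughout its visit and has $Q_r\le CrL$. If $N_i(t_0-T)\le T$, every job present at time $t_0-T$ has remaining $Q_r\le CrL$.
- **(E6)** Every setup that overlaps $I_T$ lasts at most $h-1$.
- **(E7)** Consider Gittins at a check time, or $\pi$ at an integer time in $I_T$. If $n\le T$ jobs are at the station, each has mass at most $CL$, and their total mass is within $C(\sqrt{nL}+L)$ of $n$.

The proof applies standard tail bounds to Lemmas 6.2, 6.3, and 7.1, so we defer it to Appendix A.

## 8 Stability and Gittins's Suboptimality Gap

Let $\mathcal H_T$ be the event that, at every station,

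- **(H1)** $Z(t)\le T^{0.1}$ for all $t\in I_T$, and
- **(H2)** fewer than $k$ of the jobs present at time $t_0-T$ are not $T$-recent.

Sections 8.1–8.3 are deterministic arguments on $\mathcal G_T\cap\mathcal H_T$. On this event, (E1) and (H1) give
$$\bar A(t_0)-D(t_0-T)\le4KT.\tag{7}$$
So all indices in $(D(t_0-T),\bar A(t_0)]$ are $(T/2)$-recent, and (E3) and (E4) apply to them. Because $N_i\le Z\le T^{0.1}$, the bound on $Q_r$ in (E5) covers every job present during $I_T$.

### 8.1 Analysis of One Station

Call a time interval *$r$-crowded* if at least $k$ jobs are $r$-fresh throughout it.

**Lemma 8.1.** Let $[s,t]\subseteq I_T$ and $r\in\mathcal R$.

1. The service given at ranks below $R$ during $[s,t]$ is at most $T^{0.8}+\frac{1+\rho}2(t-s)$.
2. Suppose $[s,t]$ is $r$-crowded. Then a job whose rank is at least $r$ at some time in $[s,t]$ gets no further service in $[s,t]$. The station provides at least $t-s-h+1$ service, and $t-s<T^{0.9}-1$.

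*Proof.* Exactly $Z(s)$ jobs of index at most $\bar A(s)$ are unfinished at time $s$, counting those yet to arrive. By (E5), they receive at most $CT^{0.1}RL$ service at ranks below $R$. All other jobs served in $[s,t]$ are $T$-recent, so their sizes sum to at most $\Sigma_R(\bar A(s),\bar A(t)]$. Part 1 now follows from (E2).

In part 2, the first claim follows from (G1). By (G3) and (E6), all servers work from time $s+h-1$ to time $t$, which gives the second claim. All this service is at ranks below $R$. Part 1 therefore yields $t-s\le2(T^{0.8}+h)/(1-\rho)\le4T^{0.85}$. ∎

The next lemma says that Gittins nearly attains the lower bound (5) at all ranks at once.

**Lemma 8.2.** Suppose $[t-2T^{0.9},t]\subseteq I_T$. There are a time $t'\in[t-h-1,t]$ and times $s_r\in[t-2T^{0.9},t']$ such that
$$N_i(t')\le\int\Big(\Sigma_r(A(s_r),A(t')]-(t'-s_r-h)^+\Big)d\mu+C\big(\sqrt{LZ(t')}+L^2\big).\tag{8}$$

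*Proof.* Let $j=\lfloor t-h\rfloor$. If $[j,j+h]$ were $r_0$-crowded, at least one unit of service would be given at ranks below $r_0$. But (E5) limits such service to $(8KT+k)\,Cr_0L<1$. So $[j,j+h]$ contains a check time, which we take as $t'$.

At $t'$, fewer than $2k$ jobs have rank below $r_0$, by (G2). Fewer than $k$ jobs are not $T$-recent, by (H2). These jobs have total mass at most $CL$. The $r$-work of every other job is zero for $r\le r_0$ and constant for $r\ge R$. The total mass is at most $T$, so (6) and (E7) give
$$N_i(t')\le\int W_r(t')\,d\mu+C\big(\sqrt{LZ(t')}+L\big).$$
Since $\int r\,d\mu\le CL$, it remains to find times $s_r$ with
$$W_r(t')\le\Sigma_r(A(s_r),A(t')]-(t'-s_r-h)^++CrL.\tag{9}$$

If fewer than $k$ jobs are $r$-fresh at $t'$, take $s_r=t'$. Then (9) follows from (G2) and (E5).

Otherwise, let $[\tau,t']$ be the maximal $r$-crowded interval ending at $t'$. It exists because the number of $r$-fresh jobs is a right-continuous step function. By Lemma 8.1, $\tau>t'-T^{0.9}+1$. Choose $s_r\in(\tau-1,\tau)$ at which fewer than $k$ jobs are $r$-fresh.

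For each job, add its service during $[\tau,t']$ to its $r$-work at $t'$. By Lemma 8.1, the sum over all jobs is at least $(t'-s_r-h)^++W_r(t')$. The same lemma shows that only two kinds of jobs contribute.

- Jobs that are $r$-fresh at $s_r$ or $r$-recycled at $\tau$. There are fewer than $2k$ of these, and each contributes at most $CrL$ by (E5).
- Jobs $n$ that arrive in $(s_r,t']$ and are $r$-fresh at some time in $[\tau,t']$. Such a job is not served past age $S_{r,n}$ by time $t'$, so it contributes at most $S_{r,n}$.

This proves (9). ∎

### 8.2 Bounding the Lag

**Proposition 8.3.** On $\mathcal G_T\cap\mathcal H_T$, we have $Z_i(t)\le C(L^2+L\Psi)$ for all $i$ and all $t\in I_{T/2}$. Moreover, $\mathcal H_{T/2}$ holds.

*Proof.* Fix a station and take $t$, $t'$, and $s_r$ as in Lemma 8.2. Let $B=\bar A-A$, so that $Z=N_i+B$. Let $B^*$ be the maximum of $B$ over $[t-2T^{0.9},t]$. The integrand in (8) equals
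$$\Sigma_r(A(s_r),\bar A(s_r)]-\Sigma_r(A(t'),\bar A(t')]+\xi_r,$$
where $\xi_r=\Sigma_r(\bar A(s_r),\bar A(t')]-(t'-s_r-h)^+$.

By (E3), the first two terms integrate to at most
$$(1+\epsilon)\kappa B^*-\kappa B(t')+C\big(\sqrt{LZ(t')}+L^2\big).$$

We bound $\xi_r$ in two ranges. For $r\le1/(2K)$, (E1), (E3), and $m_r\le r$ give
$$\Sigma_r(\bar A(s_r),\bar A(t')]\le2Kr(t'-s_r+L)+CrL,$$
so $\xi_r\le CrL$. For larger $r$, (E2) gives $\xi_r\le CL\big(r+\frac1{1-\rho_i(r)}\big)$. Since $\rho_i(r)$ is nondecreasing, we obtain $\int\xi_r\,d\mu\le C(L^2+L\Psi)$.

Add $B(t')$ to both sides of (8), and use $\kappa\le1$ and $B(t')\le B^*$. This gives
$$Z(t')\le(1+\epsilon)B^*+C\sqrt{LZ(t')}+C(L^2+L\Psi).$$
The square-root term is at most $\frac\epsilon{1+\epsilon}Z(t')+CL$. Also, $Z(t)\le Z(t')+CL$ by (E1). Hence
$$Z(t)\le(1+\epsilon)^2B^*+C(L^2+L\Psi).$$

We now restore station indices. By (3) and (E4), for $s\in I_T$,
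$$B_i(s)=\sum_j\Phi_{ji}(D_j(s),\bar A_j(s)]\le(1+\epsilon)\vartheta w_i\|Z(s)\|+CL .$$
Therefore
$$\|Z(t)\|\le\beta\max_{s\in[t-2T^{0.9},\,t]}\|Z(s)\|+C(L^2+L\Psi).$$
Start from (H1) and iterate $\lfloor T^{0.1}/4\rfloor$ times. This proves the bound on $I_{T/2}$. Because $\Psi\le dT^{0.05}$, it also proves (H1) for $T/2$.

Suppose (H2) fails for $T/2$. Then some station has $k$ jobs at time $t_0-T/2$ that are not $(T/2)$-recent. By (7), they are present throughout the first half of $I_T$. By (H2) for $T$, one of them is $T$-recent. That job has rank below $R$ and size at most $CRL$.

During the first half of $I_T$, the station provides at least $T/2-h$ service. By Lemma 8.1, it serves jobs of rank at least $R$ for a total time of at least
$$(1-\rho)T/4-T^{0.8}-h\ge T^{0.9}.$$
By (G1), our $T$-recent job has its own server during this time. It receives at least $T^{0.9}/k$ service, which exceeds its size. This contradiction proves (H2) for $T/2$. ∎

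### 8.3 Comparing Gittins with Another Policy

Let $\Gamma=L\sqrt\Psi+L^2$. By Proposition 8.3, $\sqrt{LZ(t)}+L^2\le C\Gamma$ on $I_{T/2}$.

**Lemma 8.4.** Suppose $[t-2T^{0.9},t]\subseteq I_{T/2}$, $0\le u\le T/4$, and $\Delta\ge0$. If a station satisfies
$$A^\pi(s-u)\le A(s)+\Delta\quad\text{for all }s\in[t-2T^{0.9},t],$$
then it satisfies
$$D^\pi(t-u-2h-2)\le D(t)+(1+\epsilon)\Delta+C\Gamma .$$

*Proof.* Take $t'$ and $s_r$ from Lemma 8.2. Let $v=\lfloor t'-u-h\rfloor$, which is an integer in $I_T$. Since $v\ge t-u-2h-2$ and $t'\le t$, it suffices to bound $D^\pi(v)-D(t')$. We may assume this difference is positive, in which case
$$D(t')<D^\pi(v)\le A^\pi(v)\le\bar A(t').$$
Let $y=A^\pi(v)-A(t')$. The display shows that $|y|$ and $N_i^\pi(v)$ are both at most $Z(t')$. The hypothesis gives $y\le\Delta$.

Let $v_r=\min\{v,s_r-u\}$. Then $v-v_r\le(t'-s_r-h)^+$ and $A^\pi(v_r)\le A(s_r)+\Delta$. By (E7), (6), and (5),
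$$N_i^\pi(v)\ge\int\Big(\Sigma_r(A^\pi(v_r),A^\pi(v)]-(t'-s_r-h)^+\Big)d\mu-C\Gamma .$$
Subtracting this from (8) cancels the service terms, leaving
$$N_i(t')-N_i^\pi(v)\le\int\Sigma_r(A(s_r),A^\pi(v_r)]\,d\mu-\int\Sigma_r(A(t'),A^\pi(v)]\,d\mu+C\Gamma .$$

For each $r$, the first integrand is either nonpositive or a sum over at most $\Delta$ consecutive $T$-recent indices. By (E3), the first integral is at most $(1+\epsilon)\kappa\Delta+CL^2$, and the second is at least $\kappa y-C\Gamma$. Thus
$$D^\pi(v)-D(t')=y+N_i(t')-N_i^\pi(v)\le(1-\kappa)y+(1+\epsilon)\kappa\Delta+C\Gamma .$$
The result follows from $\kappa\le1$ and $y\le\Delta$. ∎

**Proposition 8.5.** There is a deterministic $u\le CL^2$, independent of $t_0$ and $\pi$, such that on $\mathcal G_T\cap\mathcal H_T$,
$$N(t_0)\le N^\pi(t_0-u)+C\Gamma.$$

*Proof.* Let $n^*=\lceil L/\log(1/\beta)\rceil$. For $0\le n\le n^*$, define $u_n=n(2h+2)$ and
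$$\Delta_n=\max\big\{\|D^\pi(t-u_n)-D(t)\|:\ t_0-T/2+2nT^{0.9}\le t\le t_0\big\}.$$
For large $C_0$, these time ranges are nonempty and $u_n\le T/4$. Since $D^\pi\le\bar A$, we have $\Delta_0\le T^{0.1}$.

For $s$ in the range defining $\Delta_n$, (3) and (E4) give
$$A_i^\pi(s-u_n)-A_i(s)\le(1+\epsilon)\vartheta w_i\Delta_n+CL .$$
Lemma 8.4 then gives $\Delta_{n+1}\le\beta\Delta_n+C\Gamma$. It follows that $\Delta_{n^*}\le C\Gamma$. Set $u=u_{n^*}$.

Both policies use the same routing decisions. So the number of jobs that leave the network under $\pi$ by time $t_0-u$ exceeds the number that leave under Gittins by time $t_0$ by at most
$$\sum_j\big(D_j^\pi(t_0-u)-D_j(t_0)\big)^+\le C\Gamma .$$
By (E1), at most $CL^2$ jobs enter the network during $(t_0-u,t_0]$. Adding the two bounds proves the claim. ∎

### 8.4 Proofs of Main Results

*Proof of Theorem 4.1.* Let $T^*$ be the least power of two $T\ge T_0$ such that $\mathcal G_{T'}$ holds for every power of two $T'\ge T$. By Lemma 7.2, $\mathbf P[T^*>T]\le CT^{-0.2}$ for $T\ge T_0$.

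The network starts empty and $\bar A(t_0)$ is finite, so $\mathcal H_T$ holds for all sufficiently large $T$. Proposition 8.3 and downward induction show that $\mathcal H_{T^*}$ holds. One more application gives
$$N(t_0)\le C\log T^*\,(\log T^*+\Psi).$$
Since $\log T_0\le C\ell$, we have $\mathbf P[\log T^*>Cx]\le e^{-x}$ for all $x\ge\ell$. ∎

*Proof of Theorem 4.2.* On $\{T^*=T_0\}$, apply Proposition 8.5 with $L=\log T_0\le C\ell$. On $\{T^*=T\}$, (H1) gives $N(t_0)\le dT^{0.1}$. Summing over powers of two,
$$\mathbf E[N(t_0)\mathbf 1(T^*>T_0)]\le\sum_{T>T_0}CT^{-0.2}T^{0.1}\le C.$$
Therefore
$$\mathbf E[N(t_0)]\le\mathbf E[N^\pi(t_0-u)]+C(\ell\sqrt\Psi+\ell^2).$$
Lemma 9.1 below shows that $\ell\le C\sqrt\Psi$, which gives the first claim. Averaging over time and taking the infimum over $\pi$ gives the second. ∎

## 9 Heavy-Traffic Optimality

We show that $\Psi$ grows faster than $\ell^2$, and that every policy holds at least order $\Psi$ jobs.

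**Lemma 9.1.** We have $\Psi\ge c\ell^2$, and $\Psi/\ell^2\to\infty$ as $\rho\to1$.

*Proof.* Take a station with $\rho_i=\rho$ and let $\delta=1-\rho$. Then $1-\rho_i(r)=\delta+\lambda(\mathbf E[S]-m_r)$. Apply Cauchy–Schwarz to $\int dr/r$ over $[\delta^{-1/3},\delta^{-2/3}]$ to get
$$\frac19\log^2\frac1\delta\le\Psi_i\Big(\delta^{1/3}+\lambda\int_{\delta^{-1/3}}^\infty(\mathbf E[S]-m_r)\,dr\Big).$$
By Lemma 6.3, the factor in parentheses is bounded and tends to 0 as $\delta\to0$. Together with $\Psi\ge1$, this proves both claims. ∎

**Proposition 9.2.** If $S_i$ is not deterministic, then $\mathrm{OPT}\ge c\Psi_i-C$.

*Proof.* Fix an admissible $\pi$. The trajectories it has not used by time $t$ are independent of $A^\pi(t)$ and $\bar A(t)$. Apply Lemma 6.1 both to the jobs present and to those yet to arrive:
$$\mathbf E[Z^\pi(t)]=\int_0^\infty\mathbf E\big[W_r^\pi(t)+\Sigma_r(A^\pi(t),\bar A(t)]\big]\frac{dr}{r^2}.$$
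Fix $r$ and $y>0$. By (5) and $A^\pi\le\bar A$, the quantity inside the expectation is at least $\xi^+$, where
$$\xi=\Sigma_r(\bar A(t-y),\bar A(t)]-y .$$

By Lemma 6.3, $S_r\to S$ in $L^1$. So there is $r_1\ge1$ such that $\mathbf E|S_r-m_r|\ge c$ for all $r\ge r_1$. Take such an $r$ and condition on $n=\bar A(t-y,t]$, which is independent of the trajectories.

If $m_rn\le y/2$, Jensen's inequality gives $\mathbf E[|\xi|\mid n]\ge y/2$. Otherwise $n\ge cy$. The Marcinkiewicz–Zygmund and Cauchy–Schwarz inequalities then give
$$\mathbf E[|\xi|\mid n]\ge\tfrac12\,\mathbf E\big[\,|\xi-\mathbf E[\xi\mid n]|\ \big|\ n\big]\ge c\sqrt n\,\mathbf E|S_r-m_r|\ge c\sqrt y .$$
Combining the two cases, $\mathbf E|\xi|\ge c_1\sqrt y-C$ for a constant $c_1>0$.

The time average of $\mathbf E[\xi]$ converges to $-(1-\rho_i(r))y$. Choose $\sqrt y=c_1/(2(1-\rho_i(r)))$ and use $\xi^+=(|\xi|+\xi)/2$. The lower limit of the time average of $\mathbf E[\xi^+]$ is then at least
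$$\frac{c_1^2}{8(1-\rho_i(r))}-C.$$

Integrate against $r^{-2}dr$ over $r\ge r_1$, using Fatou's lemma. Since $\rho_i(r)$ is nondecreasing, this range accounts for at least a fraction $1/r_1$ of $\Psi_i$. Finally, $\mathbf E[Z^\pi(t)]\le C\,\mathbf E[N^\pi(t)]$ by Lemma 7.1. ∎

*Proof of Theorem 4.3.* Averaging Proposition 9.2 over the stations gives $\mathrm{OPT}\ge c\Psi-C$. The gap bound now follows from Theorem 4.2. As $\rho\to1$, the gap divided by OPT is $O(\ell/\sqrt\Psi)$, which tends to 0 by Lemma 9.1. ∎

## 10 A Lower Bound on the Gap

Two jobs of equal rank can send different amounts of variability downstream. A centralized policy can save the variable jobs for times when the next station has spare capacity.

*Proof of Theorem 4.4.* Let $q\ge2$ be a large constant, let $n\ge q$, and let $\delta=(qn)^{-2}$. Until $q$ is fixed at the end of the proof, $c$ and $C$ are absolute constants.

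**The network.** Station 1 has Poisson arrivals of rate $1-\delta$. With probability $3/4$, a job is *steady* and has size 1. Otherwise it is *noisy* and has an exponential size of mean 1. Types are visible. All jobs then go to station 2, where every size is $1/2$, and then leave.

Time alternates between *peak* and *off-peak* periods, each of length $n^2$. Let $F(t)$ be the off-peak time up to $t$. Station 2 also has external arrivals
$$A_2^{\rm ext}(t)=\lfloor t-(q/n)F(t)\rfloor .$$
This stream has rate $\alpha_2=1-q/(2n)$, and it has at most $\alpha_2y+q\sqrt y+1$ arrivals in any interval of length $y$. So Assumption 3.2 holds with $b$ independent of $n$.

We have $\rho=1-\delta$ and $\Psi_1=1/\delta$. Therefore $\Psi=\Theta(1/\delta)$.

**The policies.** All new jobs at station 1 have rank 1. A noisy job's rank stays at 1, while a steady job's rank falls during service. Hence FCFS at both stations is a Gittins policy.

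The competitor $\pi$ uses FCFS at station 2. At station 1, it never idles unnecessarily and never preempts a steady job. Subject to that, it gives priority to steady jobs during peaks and to noisy jobs off-peak.

Both policies have the same work at station 1. Under both, $\mathbf E[N_1(t)]$ is within 1 of the mean work, which converges to $\Theta(1/\delta)$. It remains to compare the policies at station 2.

Let $J(t)$ be station 1's cumulative idle time. Let $M(t)$ be the number of noisy completions minus the service given to noisy jobs. Under either policy, the workload formula for station 2 gives
$$N_2(t)=\sup_{0\le s\le t}\big(M(s,t]-J(s,t]-(q/n)F(s,t]\big)+O(1).\tag{10}$$

The process $M$ is a martingale with unit jumps, and its predictable quadratic variation is the service given to noisy jobs. By Burkholder's inequality, its oscillation over an interval of length $y\ge1$ has fourth moment at most $Cy^2$. For $0<\gamma\le1$, splitting the range of $t-s$ at the points $2^j/\gamma^2$ gives
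$$\mathbf E\sup_{s\le t}\big(M(s,t]-\gamma(t-s)\big)\le\sum_{j\ge0}C2^{-j}/\gamma\le C/\gamma.\tag{11}$$

**Station 2 under Gittins.** Let $t$ be in the second half of a peak and take $s=t-n^2/2$. As $t\to\infty$, station 1 approaches its M/G/1 steady state. Thus $\mathbf E[J(s,t]]\to\delta n^2/2\le1$ and $\mathbf E[M(s,t]^2]\to(1-\delta)n^2/8$.

The fourth moment bound and Hölder's inequality give $\mathbf E[M(s,t]^+]=\frac12\mathbf E|M(s,t]|\ge cn$. By (10), the time average of $\mathbf E[N_2]$ is at least $cn-C$.

**Station 2 under $\pi$.** Let $\mathcal E$ be the event that station 1 holds at least $2n^2+2$ steady jobs at time $t-2n^2$. We first show that $\mathcal E$ is likely.

If noisy jobs are present throughout an interval of length $y$, they are served during all its off-peak time, except for at most one time unit per period. They therefore receive at least $y/3-n^2$ service. So noisy work is at most $n^2$ plus the work in an M/M/1 queue with input rate $1/4$ and speed $1/3$. It exceeds $2n^2$ with probability at most $C/n^2$.

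By the Pollaczek–Khinchine formula, station 1's stationary total work is below $5n^2$ with probability at most $C\delta n^2$. Hence $\limsup_{t\to\infty}\mathbf P[\mathcal E^c]\le C/q^2$.

Let $M^{\rm off}$ be the part of $M$ accumulated off-peak. On $\mathcal E$, the increments of $M$ and $M^{\rm off}$ agree on $[t-2n^2,t]$. Also, $F(s,t]\ge(t-s)/3$ whenever $t-s\ge2n^2$. So (10) gives
$$\begin{aligned}N_2^\pi(t)\le C&+\sup_{s\le t}\Big(M^{\rm off}(s,t]-\frac qnF(s,t]\Big)+\sup_{s\le t}\Big(M(s,t]-\frac q{3n}(t-s)\Big)\\&+\mathbf 1(\mathcal E^c)\sup_{t-2n^2\le s\le t}M(s,t].\end{aligned}$$
The first two suprema have mean at most $Cn/q$ by (11), where for the first we measure time by $F$. For large $t$, the last term has mean at most $Cn/q$ by Cauchy–Schwarz.

**Conclusion.** The gap is at least $cn-Cn/q-C$. Fix $q$ large and let $n\to\infty$. The gap is then $\Omega(n)=\Omega(\sqrt\Psi)$. Policy $\pi$ shows that $\mathrm{OPT}=O(\Psi)$, and Proposition 9.2 at station 1 shows that $\mathrm{OPT}=\Omega(\Psi)$. ∎

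## 11 Conclusion

We have shown that running Gittins separately at each station is heavy-traffic optimal in generalized Jackson networks. The result needs nondeterministic finite-variance sizes, light-tailed setups, and Assumption 3.2, but it places no restriction on topology or on the number of bottlenecks. Networks do differ from isolated stations at second order, where the gap can grow like $\sqrt{\mathrm{OPT}}$.

Three questions remain open. Our upper and lower bounds on the gap differ by a factor of $\log\frac e{1-\rho}$. Our lower bound uses a periodic stream, so the gap might be smaller when all external arrivals are renewal. Finally, our proofs do not cover jobs that carry information from one station to the next, for which a good rank may need to depend on the rest of the route.

## Appendix A: Deferred Proofs

*Renewal streams satisfy Assumption 3.2.* Let the interarrival time $V$ have mean $1/\alpha$ and finite variance. For $\gamma\ge0$,
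$$\log\mathbf E[e^{-\gamma V}]\le-\gamma/\alpha+\gamma^2\mathbf E[V^2]/2.$$
For small $\theta$, we can therefore choose $\gamma=2\alpha\theta+O(\theta^2)$ with $\mathbf E[e^{-\gamma V}]\le e^{-2\theta}$.

An interval of length $y$ with more than $n$ arrivals contains $n$ full interarrival times. By Chernoff's bound, this has probability at most $e^{\gamma y-2\theta n}$. Integrating the tail shows that the arrival count has moment generating function at most $2e^{\theta+\gamma y/2}$ at $\theta$. Multiplying over independent streams gives the assumption. The constant $b$ stays bounded when the streams are rescaled by factors near 1. ∎

*Proof of Lemma 7.2.* Apart from (E6) and the rank claim in (E5), the lemma reduces to $O(T^4)$ inequalities. We show that each fails with probability $O(T^{-6})$ when the constants are large enough.

**(E1) and (E2).** Rounding outward reduces both to integer $s$ and $t$. For (E1), apply Chernoff's bound to (4) with $\theta=c$.

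For (E2), take $\theta=c/\big(r+\frac1{1-\rho_i(r)}\big)$ with $c$ small. Trajectories are independent of $\bar A$, so (1) and (4) give
$$\mathbf E\exp\big(\theta\,\Sigma_r(\bar A(s),\bar A(t)]\big)\le b\,e^{(\rho_i(r)\theta+C\theta^2)(t-s)}\le b\,e^{\theta(1+\rho)(t-s)/2}.$$
Now apply Chernoff's bound.

**(E3).** Given $\bar A(t_0)$, the $T$-recent trajectories are i.i.d. With $\theta=\epsilon/(2r)$, (1) gives $\log\mathbf E[e^{\theta S_r}]\le(1+\epsilon)\theta m_r$. Chernoff's bound yields the first inequality.

The variables $\int S_{r,n}\,d\mu$ have mean $\kappa$ and are at most the jobs' initial masses. Lemma 6.2 and Bernstein's inequality yield the second.

**(E4).** Given Gittins's history at time $t_0-T$, the unused routing decisions are i.i.d. Apply the binomial Chernoff bound to each block.

**(E5).** By Lemma 6.3, some $T$-recent job reaches rank $R$ with probability at most $CT/R^2\le CT^{-0.2}$.

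Lemma 6.2 gives $\mathbf P[Q_r(x)>ry]\le2e^{-y/2}$ for every state $x$. Apply this with $y=CL$ to each $T$-recent job. Then apply it, conditionally on the history, to each job present at time $t_0-T$.

**(E6).** Assume setup times are not identically zero. One server's setups are disjoint and have i.i.d. durations, each independent of the history at its start. By the elementary renewal bound, the server starts at most $C(y+1)$ setups in expectation during any interval of length $y$.

A setup that overlaps $I_T$ and has duration in $(j,j+1]$ must start in a fixed interval of length $T+j+1$. So for integer $h$, (E6) fails with probability at most
$$\sum_{j\ge h-1}C(T+j+2)e^{-cj}.$$
This is $O(1/T)$ when $h$ is a large enough multiple of $L$.

**(E7).** Check times are stopping times for Gittins, and integer times are stopping times for $\pi$. Given the relevant policy's history at such a time, the masses of the jobs present are independent. They have mean 1 by Lemma 6.1 and $p$th moments at most $p!$ by Lemma 6.2. Bernstein's inequality bounds their sum, and a union bound over at most $T$ jobs bounds their maximum. ∎
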